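# Minimax prediction of delayed outcomes under random distributional shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome takes several periods to be observed, the cohorts with complete data are also the ones most affected by distribution shift. Bansak, Paulson and Rothenhäusler compared three ways of using a short-term proxy in this situation, for two outcomes and infinite data. We compare all predictors in their model, for any number of outcomes and any sample sizes. We give the exact mean-squared error of a *layered approach*, which estimates each increment of the outcome regression from all cohorts in which it is visible. With infinite data this approach is exactly minimax. With finite recent cohorts it is minimax up to an explicit factor that tends to one uniformly in the strength of the shifts. At every sample size, it is exactly minimax in the worst case over known baselines whose proxies explain given amounts of variance. A plug-in version is locally asymptotically minimax when the baseline is unknown. We also show that the nested extension of the *hybrid approach* does not inherit its robustness. Its error can approach four times that of ignoring the proxies, even under arbitrarily small shifts, and the constant four is sharp.

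## 1 INTRODUCTION

Many decisions rest on predictions of outcomes that take years to materialize. Consider an agency that places refugees and cares about employment after five years. It knows this outcome only for people who arrived at least five years ago. For later cohorts it has partial employment histories, which are less informative but come from a labor market closer to the present one.

Bansak et al. (2023) study this trade-off under centered, random shifts. Their Theorem 1 treats one proxy and one long-term outcome, with infinite data. Up to a remainder, it gives the mean-squared error (MSE) of three predictors. The *standard approach* ignores the proxy, the *proxy approach* substitutes it for the outcome, and the *hybrid approach* averages an old regression over recent proxies. The hybrid approach is the best of the three. For longer horizons, their Appendix B.1 proposes nesting the regressions and anticipates similar robustness.

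This leaves open whether a fourth predictor does better, how finite cohorts should be combined, and whether nesting is safe. This paper therefore asks: what is the smallest error that any predictor can guarantee under random shifts, and which predictor attains it?

### 1.1 Contributions

**Optimality.** Theorem 1 gives an exact MSE formula for every horizon and all sample sizes. It contains the three formulas of Bansak et al. and identifies their remainder. It also gives matching lower bounds against all predictors, linear or not, with no further assumption on the shifts. Theorem 3 extends optimality to an unknown baseline distribution.

**Limits of nesting.** Theorem 2 shows that the worst-case ratio between the error of the nested hybrid approach and the minimax error is exactly $4/3$ for three outcomes, and exactly $4$ over all horizons. The same ratios are approached against the standard approach. Thus the guarantee that the hybrid approach never loses to the standard approach ends at two outcomes.

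## 2 RELATED WORK

**Random shifts.** Jeong and Rothenhäusler (2024) and Jeong et al. (2025) derive asymptotically optimal weights for fully labeled datasets under random shifts. Jin and Rothenhäusler (2026) optimally pool regression predictions over a source and a target sample. Zhang and Rothenhäusler (2026) find the asymptotically best linear adjustment based on target summaries. With two cohorts, our predictor has the form of these last two estimators, with the proxy in the role of a covariate. Those optimality results are asymptotic and concern a given family of estimators, whereas Theorem 1 is non-asymptotic and concerns all predictors. Wilkins-Reeves et al. (2026) use random shifts to calibrate proxy-based intervals.

**Delayed outcomes.** Mann et al. (2018) factor a forecast through a proxy, and McDonald et al. (2023) apply a Bayesian filter to progressively revealed rewards. Telescoping regression corrections like ours are familiar from the missing-data literature (Robins et al., 1994).

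**Linear filtering and credibility.** Our weights are those of a Kalman filter (Kalman, 1960), or of an updating credibility formula (Jones and Gerber, 1975). For a single update, conjugate priors make such linear rules exactly Bayes (Ferguson, 1973; Jewell, 1974). This classical argument suffices for the case of two past cohorts in Theorem 1(b). Over several periods, conjugacy is usually lost. For example, Fleming–Viot signals lead to mixtures of Dirichlet laws (Papaspiliopoulos et al., 2016). Smith (1979) retains conjugacy by postulating a discounting rule.

**Pitman–Yor processes.** Our lower bounds use a known composition identity (Pitman and Yor, 1997; Pitman, 1999). We use it to build a shift process that has exactly the prescribed moments and whose complete-data posterior stays Dirichlet. We then bound what a nonlinear predictor can gain when outcomes are delayed.

## 3 SETUP

### 3.1 Preliminaries

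Each unit has covariates $X$ and outcomes $Z=(Y_1,\dots,Y_T)$, all in finite alphabets. The outcome $Y_k$ is revealed $k$ periods after arrival, and $Y=Y_T$ is real-valued. Cohorts arrive in periods $-H,\dots,-1,0$, where $H\ge T$. The main setting of Bansak et al. is $H=T=2$.

We fix a covariate value $x$ and suppress it. Let $P_{-t}$ be the law of $Z$ given $X=x$ in period $-t$. The *baseline* $P=P_{-H}$ is fixed, and the later laws are random. For a measure $Q$, we write $Qf$ for the integral of $f$ and $Q[f\mid\mathcal F]$ for a conditional mean. The target and the error of a predictor are
$$\tau=P_0Y,\qquad \mathrm{MSE}(\hat\tau)=\mathbb E(\hat\tau-\tau)^2 .$$

Given all the laws, cohort $-t$ consists of $n_t\in\{1,2,\dots,\infty\}$ independent draws from $P_{-t}$, and the cohorts are independent. Its empirical distribution is $\hat P_{-t}$, which equals $P_{-t}$ if $n_t=\infty$. With $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$, we observe the restriction of $\hat P_{-t}$ to $\mathcal F_{\min(t,T)}$ for $1\le t\le H$. A predictor is any measurable, possibly randomized, function of these data.

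The value of the proxies is described by
$$m_k=P[Y\mid\mathcal F_k],\qquad D_k=m_k-m_{k-1},\qquad v_k=PD_k^2 ,$$
where $m_0=PY$. Thus $v_k$ is the part of $\mathrm{Var}_P(Y)$ that is resolved $k$ periods after arrival.

### 3.2 Alternative approaches

The approaches of Bansak et al. are:

1. *Standard:* $\tau^A=\hat P_{-T}Y$.
2. *Proxy:* $\tilde\tau^B=\hat P_{-1}\tilde Y_1$, for a fixed rescaling $\tilde Y_1$ of $Y_1$.
3. *Hybrid:* $\tau^C=q_0$, where $q_T=Y$ and $q_{k-1}=\hat P_{-k}[q_k\mid\mathcal F_{k-1}]$. On empty cells, $q_{k-1}$ takes any value in the range of $Y$.

For the *layered approach*, pool the cohorts recursively with weights $w_t$:
$$M_H=\hat P_{-H},\qquad M_t=(1-w_t)M_{t+1}+w_t\hat P_{-t}.$$
For $k\le T$, the restriction of $M_k$ to $\mathcal F_k$ is observed. Given fixed working regressions $g_k(Y_1,\dots,Y_k)$, set
$$\tau^L_g=M_TY+\sum_{k=1}^{T-1}(M_k-M_{k+1})g_k .$$
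For $g_k=m_k$ this becomes
$$\tau^L=m_0+\sum_{k=1}^T M_kD_k .$$

**Example 1 (Two outcomes).** If $H=T=2$ and $n_2=\infty$, then $\tau^L=(1-w_1)\tau^A+w_1\tau^C$.

For $T\ge3$, the layered and hybrid approaches differ even with infinite data and $w_t=1$. The hybrid approach refits a regression on each cohort, while the layered approach keeps the regressions fixed and updates their averages.

## 4 PREDICTIONS UNDER DISTRIBUTION SHIFT

Let $S_t=P_{-t+1}-P_{-t}$ for $1\le t\le H$. We impose the two assumptions of Bansak et al. in each period. Our $\kappa_t$ is their $\kappa_{-t}$.

**Assumption 1 (Centered shifts).** $\mathbb E[S_t\mid P_{-H},\dots,P_{-t}]=0$.

**Assumption 2 (Symmetry).** For constants $\kappa_t\in(0,1)$ and all events $A$,
$$\mathrm{Var}(S_t(A)\mid P_{-H},\dots,P_{-t})=\kappa_tP_{-t}(A)(1-P_{-t}(A)).$$

We call such a process *admissible*. Define effective sample sizes by $N_H=n_H$ and
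$$B_t=\frac{1-\kappa_{t+1}}{\kappa_{t+1}+1/N_{t+1}}\quad(0\le t<H),\qquad N_t=B_t+n_t\quad(1\le t<H). \tag{1}$$
Here $B_t$ is the number of observations from period $-t$ that all older data are worth. From now on $w_t=n_t/N_t$, with $w_t=1$ if $n_t=\infty$. Finally, put
$$c_t=\prod_{s=t+1}^H(1-\kappa_s),\qquad r_k=\underbrace{c_k/N_k}_{\text{estimating }P_{-k}}+\underbrace{c_k-c_0}_{\text{shift from }-k\text{ to }0},\qquad R=\sum_{k=1}^Tr_kv_k ,$$
where empty products equal one.

When $n_H=\infty$, the baseline is known. In that case let
$$R^*(P)=\inf_{\hat\tau}\ \sup\ \mathrm{MSE}(\hat\tau),$$
where the supremum is over admissible processes with baseline $P$ and strengths $\kappa_1,\dots,\kappa_H$. The predictors in the infimum may depend on $P$ and on the strengths. The proofs of all three theorems are in Appendix A.

**Theorem 1 (Exact error and optimality).** *Suppose Assumptions 1 and 2 hold.*

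*(a) For all sample sizes, $r_1\le\dots\le r_T$ and*
$$\begin{aligned}\mathrm{MSE}(\tau_g^L)&=r_1\mathrm{Var}_P(Y)+\sum_{k=1}^{T-1}(r_{k+1}-r_k)\mathrm{Var}_P(Y-g_k)\\&=R+\sum_{k=1}^{T-1}(r_{k+1}-r_k)\mathrm{Var}_P(g_k-m_k).\end{aligned}$$
*In particular, $\mathrm{MSE}(\tau^L)=R$ for every admissible process.*

*(b) Let $n_H=\infty$. Let $n=\min_{t\le T}n_t$, and let $\pi$ be the smallest positive $P$-probability of a value of $(Y_1,\dots,Y_{T-1})$. Then*
$$(1-\varepsilon)R\le R^*(P)\le R,\qquad \varepsilon=\min\left\{4\sqrt{\frac{H}{\pi n}},\ \frac{2(1-c_2)}{\pi c_2}\right\}.$$
*Hence $\tau^L$ is exactly minimax if $n=\infty$ or $H\le2$. It is also exactly minimax if $T=1$.*

*(c) Let $n_H=\infty$. For all other sample sizes, all strengths and all $v_1,\dots,v_T\ge0$, the supremum of $R^*(P)$ over finitely supported baselines with these values of $v_k$ equals $R$.*

The variance $v_k$ can only be tracked through cohorts that are at least $k$ periods old, and $r_k$ is its price. By (a), a wrong working regression creates no bias and has an explicit cost. By (b), large cohorts make $\tau^L$ nearly minimax whether sampling error dominates the shifts, is comparable to them, or is negligible. Small shifts do the same at any sample size. By (c), no better guarantee in terms of $v_1,\dots,v_T$ exists, even with one unit in each recent cohort.

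Bansak et al. average the MSE over $X$. Our identities and upper bounds hold for each $x$, however the shifts are correlated across $x$. The processes in our lower bounds can be run independently across $x$, so data from other covariate values cannot help. The bounds can therefore be averaged over any fixed covariate distribution.

### 4.1 Comparison of the approaches

Take $H=T$ and infinite data. Then $w_t=1$, so $\tau^L$ is minimax without knowing the strengths.

**$\tau^A$ and $\tilde\tau^B$ versus $\tau^L$.** The choice $g_k=0$ gives $\tau^A$. The choice $g_k=\tilde Y_1$ gives $\tilde\tau^B+P(Y-\tilde Y_1)$. Since $\tau_g^L-\tau$ has mean zero, the MSE of $\tilde\tau^B$ exceeds that of this predictor by $(P(Y-\tilde Y_1))^2$. By Theorem 1(a), $\tau^L$ is at least as accurate as both approaches, for every horizon and every admissible process.

**Two outcomes.** For $T=2$ we have $\tau^L=\tau^C$, $r_1=\kappa_1(1-\kappa_2)$ and $r_2-r_1=\kappa_2$. This recovers the three formulas in Theorem 1 of Bansak et al. Each of their remainders equals $-\kappa_1\kappa_2\mathrm{Var}_P(Y)$, averaged over $x$. Part (b) adds that no predictor has a smaller worst-case error than their hybrid approach.

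### 4.2 The hybrid approach at longer horizons

**Theorem 2 (The price of nesting).** *Let $H=T$, let all cohorts be infinite, and suppose Assumptions 1 and 2 hold.*

*(a) $\mathrm{MSE}(\tau^C)\le4R$. If $T=3$, then $\mathrm{MSE}(\tau^C)\le\frac43R$.*

*(b) For every $\epsilon\in(0,1)$ there are a horizon, a baseline and an admissible process with $\max_t\kappa_t<\epsilon$ such that*
$$\mathrm{MSE}(\tau^C)>(4-\epsilon)\,\mathrm{MSE}(\tau^A)\ge(4-\epsilon)R .$$
*For $T=3$, the same holds with $4/3$ in place of $4$.*

*(c) For fixed $T$ and $P$ with $\mathrm{Var}_P(Y)>0$, $\mathrm{MSE}(\tau^C)/R\to1$ as $\max_t\kappa_t\to0$, uniformly over admissible processes.*

Thus nesting is safe when the shifts are small for the given baseline, but it is not safe uniformly over baselines. If the proxies take many values, a shift can barely move the probability of any fixed event and still change conditional means substantially. Repeated refitting can compound these changes until the fitted regression has the wrong sign.

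### 4.3 Finite-sample considerations

The factor $1-\varepsilon$ in Theorem 1(b) cannot be removed in general.

**Example 2 (Very small cohorts).** Let $H=T=3$, $n_1=n_2=1$ and $n_3=\infty$. Under $P$, let $Y_1$ be a fair bit and let $Y_3=Y_2=\zeta Y_1$, with $\zeta$ an independent fair sign. Mark the unit from cohort $-t$ by a superscript $(t)$. Then $\tau^L=\kappa_3Y^{(2)}$. Multiplying this predictor by $Y_1^{(1)}$ lowers its MSE by
$$\mathbb E\Big[1\{Y_1^{(1)}=0\}\big((\tau^L)^2-2\tau^L\tau\big)\Big]\ \ge\ \frac{\kappa_3^2(1-\kappa_3)}4-2\kappa_3\sqrt{1-\kappa_2}.$$
Here we used that $Y^{(1)}=0$ on the indicated event, and that $\mathbb E(\tau-Y^{(1)})^2=(1+\kappa_1)c_1/2\le1-\kappa_2$. The bound holds for every admissible process, so $R^*(P)<R$ when $\kappa_2$ is close to one.

Now let all cohorts be finite, so that $P$ is unknown, and let $n\le\min_tn_t$ be large. Hold out $\lceil\sqrt n\rceil$ units of the oldest cohort. Estimate each $m_k$ by cell means on these units, using any value in the range of $Y$ for empty cells. Let $\hat\tau^L$ be the layered predictor computed from the remaining data with these working regressions.

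**Theorem 3 (Unknown baseline).** *Fix $H$, $T$, the alphabet and a constant $K>1$. Let $n\to\infty$ with $n\le n_t\le Kn$ and with arbitrary known strengths $\kappa_t=\kappa_t(n)\le1-1/K$. Uniformly over baselines and admissible processes,*
$$\mathrm{MSE}(\hat\tau^L)\le R(P)+O(n^{-1/2})\,r_T .$$
*Moreover, fix $P^\circ$ with $v_T(P^\circ)>0$, and let $\mathcal U_n=\{P:\max_z|P(z)-P^\circ(z)|\le n^{-1/8}\}$. The minimax MSE over admissible processes with baseline in $\mathcal U_n$ is $(1+o(1))R(P^\circ)$, and $\hat\tau^L$ attains it asymptotically.*

## 5 CONCLUSIONS AND LIMITATIONS

Under centered, symmetric shifts, the cost of delayed outcomes is $\sum_kr_kv_k$. The layered approach attains this cost, and our lower bounds apply to every predictor. With two outcomes and infinite data it coincides with the hybrid approach. With more outcomes it keeps the guarantee that nesting loses.

Our results are theoretical and rely on symmetry. Minimaxity does not prevent another predictor from doing better under a particular process. With finite cohorts the weights require the strengths $\kappa_t$, and we do not study their estimation. We also do not borrow strength across covariate values through smoothness. Finally, for a given baseline and small cohorts, Theorem 1(b) in general only brackets the minimax error.

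## A PROOFS

### A.1 Auxiliary results

Call a random law $Q'$ a *perturbation of $Q$ of strength $\kappa$* if it has mean $Q$ and $\mathrm{Var}\,Q'(A)=\kappa Q(A)(1-Q(A))$ for all $A$. As in Bansak et al., applying this to sets of one and two points determines all covariances. This gives the first identity below, and the second follows from the law of total covariance:
$$\mathrm{Cov}(Q'f,Q'g)=\kappa\,\mathrm{Cov}_Q(f,g),\qquad \mathbb E\,\mathrm{Cov}_{Q'}(f,g)=(1-\kappa)\mathrm{Cov}_Q(f,g). \tag{2}$$
By iteration, $P_{-t}$ is a perturbation of $P$ of strength $1-c_t$.

Call $Q'$ a *resampling* of $Q$ if $Q'=aQ+\sum_iV_i\delta_{Z_i}$. Here $a\in[0,1]$ is constant, the random weights $V_i\ge0$ sum to $1-a$, and the $Z_i$ are i.i.d. from $Q$ and independent of the weights. A resampling is a perturbation of strength $\mathbb E\sum_iV_i^2$.

An independent draw from $Q'$ can be generated by copying $Z_i$ with probability $V_i$, and otherwise taking a fresh draw from $Q$. This choice does not look at the values $Z_i$. Therefore successive resamplings, with weight laws that do not depend on the past, can be represented jointly by one i.i.d. sequence from the initial law and an independent array of weights. We call this the *copying representation*.

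Sums over cells below run over cells of positive $P$-probability, and $0/0=0$.

**Lemma 1.** *Let $Q$ be a resampling of $P$ of strength $\Lambda$. Suppose $P[f\mid\mathcal F_k]=0$, and put $\bar f=Q[f\mid\mathcal F_k]$. For cells $C$ of $\mathcal F_k$, let $p_C=P(C)$ and $\sigma_C^2=P[f^2\mid C]$. Then*
$$\mathbb E\,Q\bar f^2\le2\Lambda\sum_C\sigma_C^2,\qquad \mathbb E\,\mathrm{Var}_Q(\bar f)\le2\Lambda\sum_C\sigma_C^2\sqrt{1-p_C}.$$

*Proof.* Put $\Sigma_C=\sum_{i:Z_i\in C}V_i^2$. Given the weights and the cell of each $Z_i$, the variable $Q(f1_C)$ has mean zero and variance $\sigma_C^2\Sigma_C$. Hence
$$\mathbb E\,Q\bar f^2=\sum_C\sigma_C^2\,\mathbb E[\Sigma_C/Q(C)].$$
Since $\sqrt{\Sigma_C}\le Q(C)$,
$$\frac{\Sigma_C}{Q(C)}\le\frac{\Sigma_C+\sqrt{\Sigma_C}\,|Q(C)-p_C|}{p_C}.$$
We have $\mathbb E\Sigma_C=\Lambda p_C$ and $\mathrm{Var}\,Q(C)=\Lambda p_C(1-p_C)$. By Cauchy–Schwarz, the right side has mean at most $\Lambda(1+\sqrt{1-p_C})$. This proves the first bound. For the second, subtract $\mathbb E(Q\bar f)^2=\Lambda\sum_Cp_C\sigma_C^2$ and use $1-p_C\le\sqrt{1-p_C}$. ∎

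We use the following fact (Pitman, 1995; Pitman and Yor, 1997). For $0\le\gamma<1$ and $\theta>0$, there are random weights $W_i$ summing to one with this property. If $a$ indices are drawn independently from $(W_i)$, their ties form a given partition $\Pi$ of $\{1,\dots,a\}$ with probability
$$\frac1{(\theta)_a}\prod_{i=0}^{|\Pi|-1}(\theta+i\gamma)\prod_{b\in\Pi}(1-\gamma)_{|b|-1}, \tag{3}$$
where $(\theta)_a$ is the rising factorial.

Write $\mathrm{PY}(\gamma,\theta;Q)$ for the law of the resampling $\sum_iW_i\delta_{Z_i}$ of $Q$. By (3) with $a=2$, its strength is $(1-\gamma)/(1+\theta)$. For $\gamma=0$ it is the Dirichlet law $\mathrm{Dir}(\theta Q)$. The next lemma is a case of the coagulation identity of Pitman (1999). We include a proof for completeness.

**Lemma 2.** *Let $0<\gamma<1$ and $0<N<\infty$, and let $M$ be a law. If $Q\sim\mathrm{Dir}(NM)$ and $Q'\mid Q\sim\mathrm{PY}(\gamma,\gamma N;Q)$, then $Q'\sim\mathrm{Dir}(\gamma NM)$.*

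*Proof.* Take integers $a_z\ge0$ with sum $a$. By (3),
$$\mathbb E\Big[\prod_zQ'(z)^{a_z}\,\Big|\,Q\Big]=\frac1{(\gamma N)_a}\sum_{(\Pi_z)}\gamma^{l}(N)_l\prod_z\Big(Q(z)^{|\Pi_z|}\prod_{b\in\Pi_z}(1-\gamma)_{|b|-1}\Big),$$
where $\Pi_z$ runs over partitions of $a_z$ items and $l=\sum_z|\Pi_z|$. The Dirichlet moments are
$$\mathbb E\prod_zQ(z)^{|\Pi_z|}=\frac{\prod_z(NM(z))_{|\Pi_z|}}{(N)_l}.$$
After taking expectations, the sum therefore factors over $z$. The factor for $z$ is $(\gamma NM(z))_{a_z}$, because (3) sums to one for $\theta=\gamma NM(z)$; the case $M(z)=0$ is trivial. These are the moments of $\mathrm{Dir}(\gamma NM)$, and they determine the law. ∎

### A.2 Proof of Theorem 1

**Part (a).** Put $\xi_t=\hat P_{-t}-P_{-t}$. The signed measures $S_t$ and $\xi_t$, $1\le t\le H$, are centered and mutually uncorrelated. By (2),
$$\mathbb E[S_tf\,S_tg]=\kappa_tc_t\,\mathrm{Cov}_P(f,g),\qquad \mathbb E[\xi_tf\,\xi_tg]=\frac{c_t}{n_t}\mathrm{Cov}_P(f,g).$$
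So any deterministic linear combinations $U,U'$ of them satisfy
$$\mathbb E[Uf\,U'g]=\langle U,U'\rangle\,\mathrm{Cov}_P(f,g).$$
In this inner product, the $S_t$ and $\xi_t$ are orthogonal with squared norms $\kappa_tc_t=c_t-c_{t-1}$ and $c_t/n_t$.

Let $G_t=P_{-t}-M_t$. We show by downward induction that $\|G_t\|^2=c_t/N_t$. This holds for $G_H=-\xi_H$. For $t<H$, let $F_t=P_{-t}-M_{t+1}=G_{t+1}+S_{t+1}$. By (1), $\|F_t\|^2=c_t/B_t$. Moreover,
$$G_t=(1-w_t)F_t-w_t\xi_t,\qquad I_t:=M_t-M_{t+1}=w_t(F_t+\xi_t).$$
Substituting $w_t=n_t/N_t$ gives $\|G_t\|^2=c_t/N_t$ and $\langle G_t,I_t\rangle=0$.

Since $P_0-M_t=G_t+S_t+\dots+S_1$, we get $\|P_0-M_t\|^2=r_t$. For $s\le t$, the measure $P_0-M_s$ is a combination of $G_t$, $S_1,\dots,S_t$ and $\xi_1,\dots,\xi_{t-1}$, all of which are orthogonal to $I_t$. It follows that $P_0-M_1,I_1,\dots,I_{T-1}$ are orthogonal, and that $\|I_k\|^2=r_{k+1}-r_k$. The first formula now follows from
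$$\tau-\tau_g^L=(P_0-M_1)Y+\sum_{k=1}^{T-1}I_k(Y-g_k).$$
The second follows from $\mathrm{Var}_P(Y-g_k)=\sum_{j>k}v_j+\mathrm{Var}_P(g_k-m_k)$.

**Parts (b) and (c).** The upper bounds follow from (a). For the lower bounds, let $n_H=\infty$. We may assume $\mathrm{Var}_P(Y)>0$.

*Step 1: a process with Dirichlet posteriors.* For $t=H-1,\dots,0$, draw
$$P_{-t}\mid P_{-H},\dots,P_{-t-1}\ \sim\ \mathrm{PY}(B_t/N_{t+1},\,B_t;\,P_{-t-1}). \tag{4}$$
By (1), $B_t/N_{t+1}\in[0,1)$ and $(1-B_t/N_{t+1})/(1+B_t)=\kappa_{t+1}$. So this process is admissible.

Let $\mathcal G_t=\sigma(\hat P_{-s}:s\ge t)$, which includes outcomes not yet revealed. Then
$$P_{-t}\mid\mathcal G_{t+1}\sim\mathrm{Dir}(B_tM_{t+1}),\qquad P_{-t}\mid\mathcal G_t\sim\mathrm{Dir}(N_tM_t), \tag{5}$$
where the second law is the point mass at $M_t$ if $N_t=\infty$. Indeed, the second statement holds for $t=H$. If it holds for $t+1$, then the first holds for $t$, by Lemma 2 or directly when $N_{t+1}=\infty$. Multinomial conjugacy then gives the second statement for $t\ge1$. In particular, $\mathbb E[P_0\mid\mathcal G_1]=M_1$.

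*Step 2: removing unrevealed outcomes.* By (5), given $\mathcal G_{t+1}$, the law $\hat P_{-t}$ is a resampling of $M_{t+1}$ whose weight law depends only on $(B_t,n_t)$. Fix $j$ and condition on $\mathcal G_j$. By the copying representation, all $\hat P_{-t}$ and $M_t$ with $t<j$ are resamplings of $M_j$. They are built from one i.i.d. sequence $(Z_i)$ and an independent weight array with a fixed law.

Let $\mathcal A_k$ be generated by the restrictions of $\hat P_{-1},\dots,\hat P_{-H}$ to $\mathcal F_k$. Conditioning on the weights and the first $k$ coordinates of all $Z_i$ replaces each $f(Z_i)$ by $M_j[f\mid\mathcal F_k](Z_i)$. By the tower property,
$$\mathbb E[M_tf\mid\mathcal G_j\vee\mathcal A_k]=M_t\big(M_j[f\mid\mathcal F_k]\big)\qquad(t\le j). \tag{6}$$

Let $\mathcal O$ be generated by the observed data. Then $\mathcal O\subseteq\mathcal G_j\vee\mathcal A_{j-1}\subseteq\mathcal G_1$ for $2\le j\le T$. Put
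$$\bar D_j=M_j[D_j\mid\mathcal F_{j-1}],\qquad U_j=(M_1-M_j)\bar D_j .$$
Step 1 gives $\mathbb E[\tau-\tau^L\mid\mathcal G_1]=\sum_{j=2}^T(M_1-M_j)D_j$. Applying (6) to each term, with $k=j-1$, yields
$$\mathbb E[\tau-\tau^L\mid\mathcal O]=\mathbb E\Big[\sum_{j=2}^TU_j\,\Big|\,\mathcal O\Big].$$

The bounded variables $U_j$ are orthogonal. To see this, write
$$U_j=\sum_C\frac{(M_1-M_j)(C)}{M_j(C)}\,M_j(D_j1_C),$$
with $C$ running over cells of $\mathcal F_{j-1}$. This is $\mathcal A_j$-measurable, and the fractions are $\mathcal A_{j-1}$-measurable. Identity (6), applied with the trivial field $\mathcal G_H$ and $M_H=P$, gives $\mathbb E[M_j(D_j1_C)\mid\mathcal A_{j-1}]=0$. Hence $\mathbb E[U_j\mid\mathcal A_{j-1}]=0$.

No predictor has a smaller MSE than $\mathbb E[\tau\mid\mathcal O]$, and $\tau^L$ is $\mathcal O$-measurable. So by Jensen's inequality,
$$\mathrm{MSE}(\hat\tau)\ge R-\mathbb E\big(\mathbb E[\tau-\tau^L\mid\mathcal O]\big)^2\ge R-\sum_{j=2}^T\mathbb EU_j^2 .$$

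*Step 3: bounding the nonlinear gain.* Given $\mathcal G_j$, the law $M_1$ is a resampling of $M_j$ of some nonrandom strength $\lambda$. Thus $\mathbb EU_j^2=\lambda\,\mathbb E\,\mathrm{Var}_{M_j}(\bar D_j)$. Also, $M_j$ is a resampling of $P$ of some strength $\Lambda$. Since $M_j=\mathbb E[P_{-j}\mid\mathcal G_j]$, we have $\Lambda\le1-c_j\le1-c_2$.

Computing $\mathbb E((M_1-M_j)Y)^2$ from (2) and from the proof of (a) gives $\lambda(1-\Lambda)=r_j-r_1$. Hence $\lambda\Lambda\le r_j(1-c_2)/c_2$. By Lemma 1, every predictor satisfies, under (4),
$$\mathrm{MSE}(\hat\tau)\ge R-\frac{2(1-c_2)}{c_2}\sum_{j=2}^Tr_j\sum_{C\text{ cell of }\mathcal F_{j-1}}P[D_j^2\mid C]\sqrt{1-P(C)}. \tag{7}$$
The inner sum is at most $v_j/\pi$. This proves (b) with the second term in $\varepsilon$. If $T=1$, the outer sum is empty, so $R^*(P)=R$.

For (c), let $Y_0=0$ and $\epsilon\in(0,1)$. If $Y_{k-1}\ne0$, put $Y_k=Y_{k-1}$. Otherwise let $Y_k=\pm a_k$ with probability $\epsilon/2$ each, and $Y_k=0$ with the remaining probability. This is a martingale, so $D_k=Y_k-Y_{k-1}$, and we can choose $a_k$ to give $PD_k^2=v_k$. The function $D_j$ vanishes outside $C=\{Y_1=\dots=Y_{j-1}=0\}$, and $P(C)\ge(1-\epsilon)^T$. The inner sum in (7) is then $v_j\sqrt{1-P(C)}/P(C)$, which tends to zero with $\epsilon$. This proves (c).

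*Step 4: shifts of any strength.* Fix $\bar\kappa\in(0,1/H)$. Let $\kappa_t'=\min(\kappa_t,\bar\kappa)$, and define $\eta_t$ by $1-\kappa_t=(1-\kappa'_t)(1-\eta_t)$. Primes mark quantities computed from the strengths $\kappa'_t$.

In the transition out of period $-t$, toss an independent coin. With probability $\eta_t$, *jump* to $\delta_Z$, where $Z\sim P_{-t}$. Otherwise use the primed version of (4). The strength is $\eta_t+(1-\eta_t)\kappa'_t=\kappa_t$, so the process is admissible.

Let $J$ be the largest $t$ with a jump, with $J=0$ if there is none. Put $e_j=\Pr(J\le j)$, so that $c_j=e_jc'_j$. Put
$$\varepsilon'=\frac{2H\bar\kappa}{\pi(1-H\bar\kappa)},$$
and note that $c'_t\ge1-H\bar\kappa$ for all $t$. We bound the MSE of an arbitrary predictor given $J$.

Given $J=0$, the process is the primed version of (4). By (7), the conditional MSE is at least $(1-\varepsilon')\sum_jr'_jv_j$.

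Given $J=s$ with $1\le s\le T$, all laws after period $-s$ equal $\delta_Z$. The later cohorts reveal only the first $s-1$ coordinates of $Z$. Put $f=Y-m_{s-1}$. Even a predictor that knows $P_{-H},\dots,P_{-s}$ has conditional MSE at least
$$\mathbb E\Big[P_{-s}\big(f-P_{-s}[f\mid\mathcal F_{s-1}]\big)^2\,\Big|\,J=s\Big]\ge\Big(1-\frac{2(1-c'_s)}\pi\Big)Pf^2\ge(1-\varepsilon')\sum_{j\ge s}v_j .$$
The first inequality uses Lemma 1, since given $J=s$ the law $P_{-s}$ is a resampling of $P$ of strength $1-c'_s$. Averaging over $J$ and discarding $J>T$,
$$\mathrm{MSE}(\hat\tau)\ge(1-\varepsilon')\sum_{j=1}^T\big(e_j-e_0+e_0r'_j\big)v_j .$$

It remains to compare these coefficients with $r_j$. The map $N\mapsto(1-\kappa)/(\kappa+1/N)$ is increasing and 1-Lipschitz. Downward induction therefore gives $N'_t\le N_t+1/\bar\kappa$: either $\kappa'_{t+1}=\kappa_{t+1}$ and the bound propagates, or $\kappa'_{t+1}=\bar\kappa$ and $B'_t\le1/\bar\kappa$. For $j\le T$ we have $N_j\ge n$, so
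$$\begin{aligned}r_j&=(e_j-e_0)c'_j\Big(1+\frac1{N_j}\Big)+e_0\Big(\frac{c'_j}{N_j}+c'_j-c'_0\Big)\\&\le\Big(1+\frac1{\bar\kappa n}\Big)\big(e_j-e_0+e_0r'_j\big).\end{aligned}$$
Under this process, every predictor thus satisfies
$$\mathrm{MSE}(\hat\tau)\ge\Big(1-\frac{2H\bar\kappa}{\pi(1-H\bar\kappa)}-\frac1{\bar\kappa n}\Big)R. \tag{8}$$

If $n=\infty$, let $\bar\kappa\downarrow0$. Otherwise put $u=\sqrt{H/(\pi n)}$. There is nothing to prove if $u\ge1/4$. For $u<1/4$, the choice $\bar\kappa=\pi u/H$ makes the factor in (8) at least $1-8u/3-u\ge1-4u$. ∎

### A.3 Proof of Theorem 2

Write $\mathrm{Var}_{-t}$ and $\mathrm{Cov}_{-t}$ for moments under $P_{-t}$. Since $P_{-k-1}q_k=P_{-k-1}q_{k+1}$, telescoping gives
$$\tau-\tau^C=\sum_{k=0}^{T-1}S_{k+1}(Y-q_k).$$
The function $q_k$ is determined by $P_{-T},\dots,P_{-k-1}$. By (2) and Theorem 1(a),
$$\mathrm{MSE}(\tau^C)=\sum_{k=0}^{T-1}\kappa_{k+1}\,\mathbb E\,\mathrm{Var}_{-k-1}(Y-q_k),\qquad R=\sum_{k=0}^{T-1}\kappa_{k+1}\,\mathbb E\,\mathrm{Var}_{-k-1}(Y-m_k). \tag{9}$$

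**Part (a).** Fix $k$. For $j>k$ we have $q_{j-1}-m_k=P_{-j}[q_j-m_k\mid\mathcal F_{j-1}]$, so
$$\mathbb E\,\mathrm{Var}_{-j}(q_{j-1}-m_k)\le\mathbb E\,\mathrm{Var}_{-j}(q_j-m_k).$$
For $j<T$, the right side equals $(1-\kappa_{j+1})\,\mathbb E\,\mathrm{Var}_{-j-1}(q_j-m_k)$ by (2). Iterating from $j=k+1$ to $j=T$,
$$\mathbb E\,\mathrm{Var}_{-k-1}(q_k-m_k)\le c_{k+1}\mathrm{Var}_P(Y-m_k)=\mathbb E\,\mathrm{Var}_{-k-1}(Y-m_k).$$
By the triangle inequality, each term of the first sum in (9) is at most four times the corresponding term of the second.

For $T=3$, the terms with $k=0$ and $k=2$ agree, because $q_0$ is constant and $q_2=m_2$. For $k=1$, use the semi-inner product $\mathbb E\,\mathrm{Cov}_{-2}$ on random functions, and put $\bar D_2=P_{-2}[D_2\mid\mathcal F_1]$. Then $D_3\perp D_2$ and $\bar D_2\perp D_2-\bar D_2$. The latter gives $\|D_2/2-\bar D_2\|=\|D_2\|/2$. Since $Y-q_1=(D_3+D_2/2)+(D_2/2-\bar D_2)$,
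$$\|Y-q_1\|\le\sqrt{\|D_3\|^2+\tfrac14\|D_2\|^2}+\tfrac12\|D_2\|\le\sqrt{\tfrac43\big(\|D_3\|^2+\|D_2\|^2\big)},$$
by Cauchy–Schwarz. The right side is $\sqrt{4/3}\,\|Y-m_1\|$.

**Part (b).** Give a finite set $\Omega$ the uniform law. Take a nonconstant function $h$ on $\Omega$ and nonempty subsets $A_T,\dots,A_2$. Put $h_T=h$, and obtain $h_{k-1}$ from $h_k$ by replacing its values on $A_k$ by their average. We first construct processes with arbitrarily small shifts for which
$$\frac{\mathrm{MSE}(\tau^C)}{\mathrm{MSE}(\tau^A)}\ge\frac{\mathrm{Var}(h-h_1)}{\mathrm{Var}(h)}-o(1). \tag{10}$$

*The baseline.* Let $\omega$ be uniform on $\Omega$, and let $Y_k$ be uniform on $\{1,\dots,d_k\}$ for $k\le T-2$, all independent. Let $Y_{T-1}$ equal $\omega$ outside $A_T$ and one extra symbol on $A_T$. Let $Y=h(\omega)$. Then $q_{T-1}=h_{T-1}(\omega)$. We define shifts on the law of $(\omega,Y_1,\dots,Y_{T-2})$. Their admissibility passes to the law of $Z$ by the tower property.

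*The shifts.* For $k=T-1,\dots,2$, take an integer $\ell_k$ and put $\kappa_{k+1}=1/(|\Omega|\ell_k+1)$. Let $Q=P_{-k-1}$. If $\omega$ is not uniform under $Q$, let $P_{-k}$ be a Dirichlet perturbation of this strength. Otherwise make one of two moves.

- With probability $1-\kappa_{k+1}$, make a *regular move*. Keep $\omega$ uniform, and keep $Q(\cdot\mid\omega)$ for $\omega\in A_k$. Independently for each $\omega\notin A_k$, replace $Q(\cdot\mid\omega)$ by the empirical law of $\ell_k$ independent draws from it.
- With probability $\kappa_{k+1}$, draw a point $z\sim Q$. Move to $\delta_z$ if $\omega(z)\in A_k$, and to $Q(\cdot\mid\omega(z))$ otherwise.

Both moves have mean $Q$. Put $W=|\Omega|^{-1}\sum_{\omega\notin A_k}\mathrm{Var}_Q(f\mid\omega)$. The variance of $P_{-k}f$ is $W/(|\Omega|\ell_k)$ under the first move and $\mathrm{Var}_Q(f)-W$ under the second. The mixture has variance $\kappa_{k+1}\mathrm{Var}_Q(f)$, as required. The last two shifts are Dirichlet perturbations of strengths $\kappa_2$ and $\kappa_1$.

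*The fitted regressions.* For $2\le k\le T-1$, let
$$\beta_k^2=\mathbb E\,P_{-k}\big(P_{-k}[h_k\mid\mathcal F_{k-1}]-h_{k-1}\big)^2 .$$
We claim that all $\beta_k$ can be made arbitrarily small by choosing $\ell_2,d_1,\ell_3,d_2,\dots,\ell_{T-1},d_{T-2}$ in this order, each sufficiently large given the previous ones.

Suppose first that $(\omega,Y_1,\dots,Y_{k-1})$ is exactly uniform under $P_{-k-1}$. The irregular move contributes at most $4\|h\|_\infty^2\kappa_{k+1}$, which is small for large $\ell_k$. A regular move draws at most $|\Omega|\ell_k$ points. With probability at least $1-(|\Omega|\ell_k)^2/d_{k-1}$, they lie in distinct cells of $\mathcal F_{k-1}$. On this event there are two kinds of cell.

- In a cell without a drawn point, $\omega$ is uniform on $A_k$. The conditional mean of $h_k$ equals $h_{k-1}$ there.
- In a cell with a drawn point, that point has mass $1/(|\Omega|\ell_k)$ and satisfies $h_k=h_{k-1}$. The rest of the cell has mass at most $1/d_{k-1}$.

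So the contribution of the regular move tends to zero as $d_{k-1}\to\infty$ with $\ell_k$ fixed.

Now fix $\ell_k$ and $d_1,\dots,d_{k-1}$. The expected contribution of a regular move is a bounded continuous function of the $P_{-k-1}$-law of $(\omega,Y_1,\dots,Y_{k-1})$. Let $\ell_{k+1},\dots,\ell_{T-1}\to\infty$. Then all earlier moves are regular with probability tending to one, and by (2) this law tends to the uniform law in probability. Both statements hold uniformly in $d_k,\dots,d_{T-2}$. This proves the claim.

Put $\alpha_k^2=\mathbb E\,P_{-k-1}(q_k-h_k)^2$, which also equals $\mathbb E\,P_{-k}(q_k-h_k)^2$ by Assumption 1. Conditional expectation is a contraction, so $\alpha_{k-1}\le\alpha_k+\beta_k$. Since $\alpha_{T-1}=0$, we can make $\alpha_1$ arbitrarily small.

Fix any $\kappa_2<\epsilon$, and let $\alpha_1$ and all other strengths tend to zero. By (9),
$$\mathrm{MSE}(\tau^C)\ge\kappa_2\,\mathbb E\,\mathrm{Var}_{-2}(Y-q_1)\to\kappa_2\mathrm{Var}(h-h_1).$$
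Meanwhile $\mathrm{MSE}(\tau^A)=(1-c_0)\mathrm{Var}(h)\to\kappa_2\mathrm{Var}(h)$. This proves (10).

*The constant $4/3$.* For $T=3$, take $\Omega=\{1,2,3,4\}$, $h=(1,-3,1,1)$, $A_3=\{1,2\}$ and $A_2=\{2,3,4\}$. Then $h_1=(-1,\frac13,\frac13,\frac13)$, so $\mathrm{Var}(h-h_1)=4$ and $\mathrm{Var}(h)=3$.

*The constant $4$.* We use the classical countercurrent scheme by which two bodies can nearly exchange temperatures (see Mishchenko and Pshenichka, 2017). Let $\Omega$ have $s$ hot points with $h=1$ and $s$ cold points with $h=-1$, and let $T=s^2+1$. For $j=1,\dots,s$ in turn, average cold point $j$ successively with hot points $1,\dots,s$.

The common value $b_{ij}$ after hot point $i$ meets cold point $j$ satisfies
$$b_{ij}=\tfrac12(b_{i,j-1}+b_{i-1,j}),\qquad b_{i0}=1,\qquad b_{0j}=-1.$$
The solution is $b_{ij}=2\Pr\{\mathrm{Bin}(i+j-1,\frac12)\ge j\}-1$. Hot point $i$ ends at $b_{is}$, and cold point $j$ ends at $b_{sj}=-b_{js}$. For every $\rho<1$, the law of large numbers gives $b_{is}\to-1$ uniformly over $i\le\rho s$. Hence $h_1+h\to0$ in mean square as $s\to\infty$, and the variance ratio in (10) tends to $4$. Finally, $\mathrm{MSE}(\tau^A)\ge R$ by Theorem 1(a).

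**Part (c).** Every $P_{-t}$ is supported on the support of $P$. By (2), it tends to $P$ in probability, uniformly over admissible processes. On this support, the bounded functions $q_k$ therefore tend to $m_k$ in probability. So the $k$th expected variance in each sum of (9) tends uniformly to $\mathrm{Var}_P(Y-m_k)$. If this limit is zero, both terms vanish identically, by the proof of (a). The ratio of the sums thus tends to one. ∎

### A.4 Proof of Theorem 3

Let $\Delta$ be the length of the range of $Y$, and let $d$ be the size of the alphabet of $Z$.

**Upper bound.** Put $\ell=\lceil\sqrt n\rceil$. A cell $C$ containing $\nu$ held-out units has conditional squared estimation error at most $2\Delta^2/(1+\nu)$ in expectation. Since $\nu$ is binomial, $\mathbb E(1+\nu)^{-1}\le1/(\ell P(C))$. Hence
$$\mathbb E\,P(\hat m_k-m_k)^2\le2d\Delta^2/\ell .$$
Removing the held-out units lowers each $N_k\ge n$ by at most $\ell$, because the recursion (1) is 1-Lipschitz. It therefore multiplies each $r_k$ by at most $(1-\ell/n)^{-1}$. The held-out units are independent of the shifts and the other data. Applying Theorem 1(a) conditionally on them gives the stated bound.

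The $v_k$ are continuous in $P$, and $r_k\le r_T\le R(P^\circ)/v_T(P^\circ)$. The bound is therefore $(1+o(1))R(P^\circ)$, uniformly on $\mathcal U_n$.

**Lower bound.** Add a period $-H-1$ with known law $P^\circ$ and strength $\kappa_{H+1}=n^{-1/2}$. In this extended problem, $c_0,\dots,c_H$ are multiplied by $1-n^{-1/2}$, and each $N_k$ grows by at most $\sqrt n$. Its value of $R$ is thus at least $(1-O(n^{-1/2}))R(P^\circ)$.

Use the process of Step 4 in Section A.2, with $\bar\kappa=n^{-1/2}$. By (8), every predictor has MSE at least $(1-O(n^{-1/2}))R(P^\circ)$. There is no jump in the first transition, so $P_{-H}\sim\mathrm{Dir}((\sqrt n-1)P^\circ)$. Given $P_{-H}=P$, the remaining process is admissible for the original problem with baseline $P$.

For $a>0$, a $\mathrm{Dir}(aP^\circ)$ vector is the limit of the proportions in a Pólya urn. Each proportion is a martingale whose $i$th increment is at most $1/(a+i)$ in absolute value. Azuma's inequality gives
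$$\Pr(P_{-H}\notin\mathcal U_n)\le2d\exp\{-(\sqrt n-1)n^{-1/4}/2\}.$$
We may clip any predictor to the range of $Y$, so this event contributes at most $\Delta^2$ times its probability. Since $N_T\le HKn$ and $c_T\ge K^{-H}$, the quantity $R(P^\circ)\ge c_Tv_T(P^\circ)/N_T$ is at least a constant times $1/n$. The contribution is therefore $o(R(P^\circ))$. Hence, for every predictor, some admissible process with baseline in $\mathcal U_n$ gives MSE at least $(1-o(1))R(P^\circ)$. ∎
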